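# Unbiased inference at canonical cost for quasilinear elliptic inverse problems in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior expectations when the forward model is a strongly monotone elliptic system that is nonlinear in the gradient and may be discontinuous in space. Randomized multi-index methods reach the canonical complexity MSE$^{-1}$ under mixed regularity, which such models cannot be expected to have. We show that it is not needed. For constitutive laws that are $C^{1,\alpha}$ and asymptotically linear in the gradient, and only measurable in space, a randomized solver evaluates an integral functional of the finite element solution to accuracy $\varepsilon$ at cost $\varepsilon^{-2}(h\varepsilon)^{-o(1)}$, where $h$ is the mesh width. With any positive amount of spatial regularity in $L^1$, posterior expectations then have exactly unbiased estimators of finite variance and finite expected cost. This holds in every fixed dimension, with no smallness condition on the contrast or the nonlinearity. For Hölder data of order $s$ in dimension $D$, the solver attains the optimal cost exponent $2D/(D+2s)$, which is that of computing a single integral.

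## 1 Introduction

In a Bayesian inverse problem [27], the object to be computed is usually an expectation
$$\pi(\varphi)=\frac1Z\int\varphi(x)L(x)\,\pi_0(dx),\qquad Z=\int L(x)\,\pi_0(dx),$$
where $\pi_0$ is the prior and the likelihood $L$ involves the solution of a partial differential equation. If $L$ could be evaluated exactly, Monte Carlo would give mean squared error (MSE) $\varepsilon^2$ at the canonical cost $\varepsilon^{-2}$. The question is whether this cost survives discretization.

Multilevel Monte Carlo [10] retains it when the variance of the increments decays at a rate $\beta$ larger than the growth rate $\gamma$ of their cost. A deterministic solver on a $D$-dimensional mesh has $\gamma\ge D$, so the condition fails for rough problems and in high dimension. Multi-index Monte Carlo [13] replaces it by one condition $\beta_i>\gamma_i$ for each coordinate direction. In return it needs product bounds on mixed differences of order $D$. It was combined with sequential Monte Carlo for inference in [17].

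Under the same rate conditions, drawing the level at random removes the discretization bias [20, 26]. This has been applied to linear equations with random coefficients in [4, 18]. Liang, Yang, Cotter and Law [19] apply it to multi-index inference. They obtain unbiased un-normalized integrals and a ratio estimator of canonical complexity, assuming the product bounds.

This paper takes up the goal of [19] for models where those bounds are unavailable. The flux depends nonlinearly on the gradient, has little more than one derivative, and may jump across fractal interfaces. Flow of a shear-thinning fluid or magnetic saturation in a medium with a level set prior [16] are typical motivations. We randomize the solver itself, so that it visits only a small part of the mesh. There are three results.

- The nonlinear finite element problem can be solved at nearly Monte Carlo cost, with no spatial regularity (Theorem 3.1).
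- With any positive spatial regularity, the cost exponent for the continuous problem is strictly below 2. It is optimal for Hölder data (Theorem 3.2).
- Posterior expectations can be estimated without bias at canonical cost (Theorem 3.3).

The closest earlier work on randomized solvers concerns other classes of equations. Heinrich [14] determined the randomized complexity of a fixed smooth linear elliptic operator with variable right-hand side, and Heinrich and Milla [15] that of ordinary differential equations. Andoni, Krauthgamer and Pogrow [1] solve diagonally dominant linear systems locally, at a cost polynomial in the condition number, which on a mesh is polynomial in $1/h$. Deiml and Peterseim [7] use multilevel preconditioning to solve linear finite element problems on a quantum computer at a cost whose exponent does not depend on $D$. Multilevel Picard methods [8] reach nearly canonical cost for semilinear heat equations. None of these covers a nonlinear principal part, which is the subject here. The linear case serves only as the first step of the proof.

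Several ingredients are borrowed. Eliminating wavelet scales from a nonlinear equation goes back to [3], adjoint correction of functionals is described in [25], and sampling by squared magnitude comes from [9]. Linearizing at a rough estimate and then following one random branch is the idea of the planning algorithm in [12]. The Meyers estimate [21] was used in [2] to prove Hölder differentiability of homogenized fluxes. Lemma A.2 is a form of multilevel Picard iteration.

Section 2 describes the models. Section 3 constructs the solver and states the results. Section 4 verifies the assumptions in examples, and Appendix A contains the proofs.

## 2 Motivating problems

### 2.1 Quasilinear elliptic systems

Let $\Omega=(0,1)^D$ and $\mathbb M=\mathbb R^{m\times D}$. We seek $u\in H_0^1(\Omega;\mathbb R^m)$ and a number $\mathcal G$ with
$$-\nabla\cdot A(z,\nabla u)=0,\qquad \mathcal G=\int_\Omega O(z,\nabla u)\,dz. \tag{1}$$
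A forcing term $\nabla\cdot F$ is included by adding $F(z)$ to $A$. An observation $\int v\cdot u$ corresponds to $O(z,\xi)=G(z)\cdot\xi$ with $-\nabla\cdot G=v$. Write $\mathbf A=(A,O)$, and let $\partial$ denote the derivative in $\xi\in\mathbb M$.

**Assumption 2.1.** The map $\mathbf A$ is measurable in $z$ and $C^1$ in $\xi$. There are $\kappa\ge2$, $\alpha\in(0,\frac12]$ and a matrix field $\mathbf A_\infty$ such that $|\mathbf A(z,0)|\le\kappa$ and, for all $z,\xi,\xi'$:

- **(M)** $|\partial\mathbf A(z,\xi)|\le\kappa$ and $\xi'\cdot\partial A(z,\xi)\xi'\ge\kappa^{-1}|\xi'|^2$;
- **(H)** $|\partial\mathbf A(z,\xi)-\partial\mathbf A(z,\xi')|\le\kappa\,|\xi-\xi'|^\alpha(1+|\xi|)^{-\alpha}$;
- **(L)** $|\partial\mathbf A(z,\xi)-\mathbf A_\infty(z)|\le\kappa(1+|\xi|)^{-\alpha}$.

By (M), problem (1) has a unique solution. No symmetry or variational structure is assumed.

Cost is counted in the real-number model. An elementary operation, a uniform random number, and an evaluation of $\mathbf A$ or $\mathbf A_\infty$ each cost one unit. The constants in the assumptions are known to the algorithm.

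#### 2.1.1 Finite element method

A cube of level $j$ is a dyadic cube of side $2^{-j}$. Distances in $\Omega$ are taken in the maximum norm. Let $V_j\subset H_0^1$ consist of the continuous functions that are multilinear on these cubes. Let $u_J\in V_J$ be the Galerkin solution of (1), and put $\mathcal G_J=\int O(z,\nabla u_J)\,dz$.

A *field* is an element of $L^2(\Omega;\mathbb M\times\mathbb R)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Gradients are fields whose last coordinate is zero, and fluxes ignore the last coordinate of their argument. Let $W_j$ be the space of fields that are multilinear on each cube of level $j$, with no continuity imposed.

We use the tensor product basis of piecewise linear prewavelets, whose one-dimensional mask is $(1,-6,10,-6,1)$ with odd reflection at the boundary [11, 24]. It has the following standard properties.

- The wavelets of levels $1,\dots,j$ form a basis of $V_j$, and each can be evaluated at bounded cost.
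- A wavelet $\psi$ of level $l$ has support of diameter at most $6\cdot2^{-l}$, and $|\nabla\psi|\le C2^{lD/2}$. The supports on one level have bounded overlap.
- For every finite set $S$ of wavelets, the operator $\Psi_Sc=\sum_{\psi\in S}c_\psi\nabla\psi$ satisfies
$$C^{-1}|c|\le\|\Psi_Sc\|\le C|c|. \tag{2}$$

#### 2.1.2 The Bayesian inverse problem

Now let $\mathbf A$ depend on a parameter $x\sim\pi_0$ that can be simulated. Let $\mathcal G(x)\in\mathbb R^n$ collect $n$ functionals of the form (1). We take
$$L(x)=\mathsf L(\mathcal G(x)),\qquad\varphi(x)=\phi(x,\mathcal G(x)).$$
Here $\mathsf L:\mathbb R^n\to(0,1]$ is Lipschitz, for instance a Gaussian likelihood for some of the coordinates. The function $\phi$ is bounded and uniformly Lipschitz in its second argument. Both can be evaluated at bounded cost.

Spatial regularity is measured by
$$\omega_h(z)=\sup_\xi\frac{|\mathbf A(z+h,\xi)-\mathbf A(z,\xi)|}{1+|\xi|}.$$

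**Assumption 2.2.** Assumption 2.1 holds almost surely with fixed constants. For some $s\in(0,1]$ and all $h\in\mathbb R^D$,
$$\mathbb E\int_{\Omega\cap(\Omega-h)}\omega_h(z)\,dz\le\kappa|h|^s.$$

A deterministic $\mathbf A$ is a special case.

We extend $\mathbf A$ to the torus $(\mathbb R/2\mathbb Z)^D$ using the reflections $\mathsf R$ in the coordinate hyperplanes:
$$A(\mathsf Rz,\xi)=-A(z,-\xi\mathsf R)\mathsf R,\qquad O(\mathsf Rz,\xi)=O(z,-\xi\mathsf R).$$
By the *Hölder case* we mean that this extension satisfies $\omega_h\le\kappa|h|^s$ pointwise. An example is $A=a(z,|\xi|)\xi+F(z)$ and $O=G(z)\cdot\xi$, where $a,F,G$ are uniformly $s$-Hölder in $z$ and $F,G$ vanish on $\partial\Omega$.

## 3 A randomized multiscale solver

Fix $J$ and an integer $H\ge J$, which we may take larger than any given constant. Put
$$M=\lceil\sqrt H\rceil,\qquad R=H^3,\qquad\eta=2^{-H^2}.$$
Constants $C$ depend only on $D,m,\kappa,\alpha,s$, and in Theorem 3.3 also on $n,\mathsf L,\phi$. We use three further generic bounds, in which $C$ may differ between occurrences:
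$$K=H^C,\qquad\Lambda=e^{C\sqrt H\log H},\qquad\Gamma=e^{C\sqrt H\log^2H}.$$
In every induction, the factor lost in one step is the same at all steps. For a random scalar, vector or matrix $X$, write $[X]_p=(\mathbb E\|X\|^p)^{1/p}$.

### 3.1 Original multilevel estimator

Let $X$ be a random vector with approximations $X_0,\dots,X_\ell$, and put $X_{-1}=0$. The multilevel estimator $\mathrm{ML}_\ell$ of $\mathbb EX$ is the sum over $k\le\ell$ of the average of $4^{\ell-k}$ independent copies of $X_k-X_{k-1}$.

Its bias is at most $[X_\ell-X]_2$, and the $k$th average has standard deviation at most $2^{k-\ell}[X_k-X_{k-1}]_2$. Hence
$$[\mathrm{ML}_\ell-\mathbb EX]_2\le2^{-\ell}[X]_2+3\sum_{k=0}^\ell2^{k-\ell}[X_k-X]_2. \tag{3}$$
If $X_k$ costs $T4^k$, then $\mathrm{ML}_\ell$ costs at most $C(\ell+1)T4^\ell$. Thus, for $\ell\le H^2$, each nesting of this estimator loses only a factor $K$.

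### 3.2 Coarse-grained fluxes

A *normalized flux* is a map $\Phi$ of the same type as $\mathbf A$ that satisfies $\Phi(z,0)=0$ and (M), with a constant $C$ in place of $\kappa$. It is *smooth at scale* $r$ if
$$|\partial\Phi(z,\xi)-\partial\Phi(z,\xi')|\le C(|\xi-\xi'|/r)^\alpha.$$
The case $r=\infty$ means that $\Phi$ is linear.

For fields $\xi,f$ and a finite set $S$ of wavelets, let $U_S(\xi,f)$ be the field $g$ determined by
$$g\in\xi+\operatorname{ran}\Psi_S,\qquad\Psi_S^*(\Phi(g)+f)=0.$$
Let $S_j$ contain all wavelets of levels $j+1,\dots,J$. Write $U_j=U_{S_j}$ and $v_j=2^{-jD/2}$. The *window* $Q^+$ of a cube $Q$ of level $j$ is its $3R2^{-j}$-neighbourhood in $\Omega$.

**Proposition 3.1.** *There are constants $\lambda>0$, $\rho\in(0,1)$ and $\theta\in(0,\alpha]$ such that the following hold for every normalized flux.*

*(i) The map $U_S$ is well defined, is $C$-Lipschitz, and vanishes at $(0,0)$. Every $g\in\xi+\operatorname{ran}\Psi_S$ satisfies*
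$$\|g-U_S(\xi,f)\|\le C|\Psi_S^*(\Phi(g)+f)|.$$
*The iterates*
$$g_0=\xi,\qquad g_{t+1}=g_t-\lambda\Psi_S\Psi_S^*(\Phi(g_t)+f) \tag{4}$$
*satisfy $\|g_t-U_S(\xi,f)\|\le C\rho^t(\|\xi\|+\|f\|)$.*

*(ii) Let $Q$ have level $j$. Suppose $S,S'\subset S_j$ have the same members among the wavelets supported in $Q^+$, and $(\xi,f)=(\xi',f')$ on $Q^+$. Then*
$$\|U_S(\xi,f)-U_{S'}(\xi',f')\|_{L^2(Q)}\le\eta^2(\|\xi\|+\|f\|+\|\xi'\|+\|f'\|).$$

*(iii) If $\Phi$ is linear, then $U_S$ is bounded in the $L^{2+2\theta}$ norms, uniformly in $S$.*

*(iv) If $\Phi$ is smooth at scale $r$, then $\xi\mapsto\Phi(U_j(\xi,f))$ is differentiable on $W_j$. Its first-order remainder for an increment $e\in W_j$ has norm at most*
$$C\|e\|\,\big(\|e\|/(rv_j)\big)^\theta.$$

*Proof.* See Appendix A.1. ∎

We call the errors in (ii) *localization errors*. Even when summed over all cubes of a level, they are at most $\eta$ times the norms involved.

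Only the levels in
$$\mathcal J=\big(\{0,M,2M,\dots\}\cap[0,J)\big)\cup\{J\}$$
will be used. There are at most $\sqrt H+2$ of them. For $j\in\mathcal J$, let $(e_\nu)$ be the orthonormal basis of $W_j$ made of Legendre polynomials on single cubes. We call $\nu$ a *node* of level $j$, and write $Q_\nu$ for its cube. The coarse-grained flux at $\nu$ is
$$F_\nu(\xi,f)=\langle e_\nu,\Phi(U_j(\xi,f))+f\rangle.$$

An *input* at $\nu$ is a pair $(\xi,f)$ supported in $Q_\nu^+$. Here $\xi\in W_j$ is given by its coordinates, and $f$ is a fixed field times the indicator of a box, possibly empty. Unless stated otherwise, $\Phi$ and this fixed field can be evaluated at bounded cost. The *size* of the input is $a=\|\xi\|+\|f\|$, and $|F_\nu|\le Ca$.

**Definition 3.1.** Let $\Phi$ be smooth at scale $r$, and put $\mathfrak m_j(a)=\min\{a,rv_j\}$. For $E\ge1$ and $b\ge0$, an *$(E,b)$-solver* is a randomized algorithm with the following property. Given a node $\nu$ of level $j$, an input of size $a$, and $\delta\in[E\eta,1]$, it returns $\widehat F$ at cost at most $E\delta^{-2}$, with
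$$[\widehat F-F_\nu(\xi,f)]_2\le\delta a+b\,\mathfrak m_j(a).$$

Thus $E$ is the overhead relative to Monte Carlo, and $b$ is an error floor. The aim is to reach $b=0$ with $E=e^{o(H)}$.

### 3.3 Random descent through the scales

Let $i<j$ be consecutive levels in $\mathcal J$, and fix an input at a node $\nu$ of level $i$. Let $X$ be the subspace of $W_j$ supported in $Q_\nu^+$, and let $P_X$ be the orthogonal projection onto it. The nodes $\mu$ of level $j$ with $e_\mu\in X$ are the *children* of $\nu$. There are at most $K2^{MD}\le\Lambda$ of them.

Let $S$ contain the wavelets of levels $i+1,\dots,j$ supported in $Q_\nu^+$, and define
$$\mathcal B(g)=P_X\big(\Phi(U_j(g,f))+f\big),\qquad g\in X.$$
This map is $C$-Lipschitz. If $g-g'=\Psi_Sc$, then $G=U_j(g,f)$ and $G'=U_j(g',f)$ satisfy, by (M) and (2),
$$\langle\mathcal B(g)-\mathcal B(g'),g-g'\rangle=\langle\Phi(G)-\Phi(G'),G-G'\rangle\ge C^{-1}|c|^2. \tag{5}$$
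Hence a unique $g^*\in\xi+\operatorname{ran}\Psi_S$ solves $\Psi_S^*\mathcal B(g^*)=0$, and $\|g^*\|\le Ca$.

By uniqueness, $U_j(g^*,f)=U_{S\cup S_j}(\xi,f)$. On $Q_\nu$ this equals $U_i(\xi,f)$ up to a localization error. Therefore
$$|F_\nu(\xi,f)-\langle w,\mathcal B(g^*)\rangle|\le\eta a\qquad\text{for every }w\in e_\nu+\operatorname{ran}\Psi_S. \tag{6}$$

Suppose an $(E,b)$-solver is available, which we call the old solver. For each child $\mu$, run it five times at accuracy $\delta$ on the restriction of $(g,f)$ to $Q_\mu^+$, and take the median. These medians are the coordinates of an estimate $\widehat{\mathcal B}(g)\in X$. All runs use fresh randomness.

Algorithm 1 uses the old solver to approximate $g^*$ and to choose $w$. The choice makes $\langle w,\mathcal B(\cdot)\rangle$ insensitive, to first order, to the error in $g^*$. What remains is a sum over the children, which can be sampled.

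> **Algorithm 1** (estimate $\widehat F_{\nu,\ell}$ of $F_\nu(\xi,f)$).
>
> If $\nu$ has level $J$, return the average of $|Q_\nu|\,e_\nu(z)\cdot(\Phi(z,\xi(z))+f(z))$ over $4^\ell$ uniform points of $Q_\nu$. Otherwise put $\delta=2^{-\ell-M}$ and proceed as follows.
>
> 1. **Solve.** Starting from $\xi$, make $R$ steps $g\leftarrow g-\lambda\Psi_S\Psi_S^*\widehat{\mathcal B}(g)$. Call the result $\tilde g$.
> 2. **Linearize.** If $r<\infty$, put $h=\sqrt b\,rv_i$ and let $\widehat B$ be the matrix with columns $(\widehat{\mathcal B}(\tilde g+he_\mu)-\widehat{\mathcal B}(\tilde g))/h$. If $r=\infty$, use the columns $\widehat{\mathcal B}(e_\mu)$, computed with $f=0$.
> 3. **Weight.** Solve $\Psi_S^*\widehat B^*w=0$ for $w\in e_\nu+\operatorname{ran}\Psi_S$. If the system is singular, or $\|w\|$ exceeds a fixed large constant, take $w=e_\nu$.
> 4. **Descend.** Return $0$ if $w=0$. Otherwise return $\mathrm{ML}_\ell$ for the variables $X_k=\|w\|^2\widehat F_{\mu,k}/w_\mu$. Here the child $\mu$ is drawn with probability $w_\mu^2/\|w\|^2$, and $\widehat F_{\mu,k}$ is computed recursively from the restriction of $(\tilde g,f)$ to $Q_\mu^+$.

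Steps 1–3 visit every child, but they call only the old solver. Their costs therefore add across levels. Only Step 4 multiplies the cost, and it does so by $K$ per level.

### 3.4 Theoretical results

The first result shows that a small floor can be removed.

**Proposition 3.2.** *Let $\Phi$ be normalized and smooth at scale $r$. If $0<b\le2^{-M}$, Algorithm 1 turns an $(E,b)$-solver into a $(\Lambda E,\Lambda b^{1+\theta/2})$-solver. Consequently there is $b_0$, with $\log(1/b_0)\le C\sqrt H\log H$, such that every $(E,b_0)$-solver yields a $(\Gamma E,0)$-solver.*

*Proof.* See Appendix A.2. ∎

The next result provides a first solver, and a way to pass from one flux to another.

**Proposition 3.3.** *(i) Every linear normalized flux has a $(\Gamma,0)$-solver.*

*(ii) Let $\Phi^0,\Phi$ be normalized. Suppose that $\Phi$ is smooth at scale $r<\infty$ and that $|\Phi-\Phi^0|\le Cr$. If $\Phi^0$ has an $(E,0)$-solver, then $\Phi$ has a $(\Gamma E,0)$-solver.*

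*Proof.* See Appendix A.3. ∎

Condition (L) lets us join $\mathbf A_\infty$ to $\mathbf A$ in $O(\log H)$ such steps. The resulting error is proportional to the residual of an initial guess.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $u_0\in V_J$, and let $\sigma_0$ be a field orthogonal to $\nabla V_J$ whose last coordinate has a known integral. Suppose $\nabla u_0$ and $\sigma_0$ can be evaluated at bounded cost. For $\delta\in(0,1]$, put $H=\max\{J,\lceil\log_2\delta^{-1}\rceil,2\}$. There is an estimator with*
$$[\widehat{\mathcal G}-\mathcal G_J]_2\le\delta\,\|\mathbf A(\nabla u_0)-\sigma_0\|,\qquad\mathrm{COST}\le\delta^{-2}e^{C\sqrt H\log^3H}.$$
*In particular, the guess $u_0=0$, $\sigma_0=0$ gives error at most $\kappa\delta$.*

*Proof.* See Appendix A.4. ∎

**Theorem 3.2.** *Suppose Assumption 2.2 holds. There is $\tau>0$ such that, as $\varepsilon\to0$, there are estimators with*
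$$[\widehat{\mathcal G}-\mathcal G]_2\le C\varepsilon,\qquad\mathrm{COST}\le\varepsilon^{-\frac{2D}{D+2\tau}-o(1)}.$$
*The expectation covers both $x$ and the algorithm.*

*In the Hölder case one may take $\tau=s$, and the exponent is then optimal. In the worst case over that class, randomized algorithms need at least $C^{-1}\varepsilon^{-2D/(D+2s)}$ evaluations, and deterministic algorithms need at least $C^{-1}\varepsilon^{-D/s}$.*

*Proof.* See Appendix A.5. ∎

**Theorem 3.3.** *Suppose Assumption 2.2 holds for each of the $n$ functionals. One can simulate a random variable $\Xi$ with*
$$\mathbb E\,\Xi=\pi(\varphi),\qquad\mathbb E\,\Xi^2\le C,\qquad\mathbb E\,\mathrm{COST}(\Xi)\le C.$$
*The average of $N$ independent copies is therefore unbiased, with MSE at most $C/N$ and expected cost at most $CN$.*

*Proof.* See Appendix A.6. ∎

In the terms of [19], Theorem 3.2 supplies a hierarchy with a single index and $\beta=2>\gamma$ in every dimension. Table 1 compares the requirements.

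| Method | Requirement for canonical cost |
|---|---|
| Randomized multilevel, deterministic solver on uniform meshes | Variance rate $\beta>D$ |
| Randomized multi-index [19] | Product bounds with $\beta_i>\gamma_i$ for every $i$ |
| Theorem 3.3 | Assumption 2.2 with any $s>0$ |

*Table 1: Sufficient conditions for canonical complexity without discretization bias.*

## 4 Verification of assumptions

### 4.1 Carreau and saturation laws

Let
$$A(z,\xi)=\big(a_1(z)+a_2(z)(1+|\xi|^2)^{-p/2}\big)\xi+F(z),\qquad O(z,\xi)=G(z)\cdot\xi.$$
Here $0<p\le1$, the functions $a_1,a_2,F,G$ are bounded and measurable, $a_2\ge0$, and $\inf a_1>0$. This is a Carreau law, and $p=1$ models saturation.

The map $(1+|\xi|^2)^{-p/2}\xi$ is the gradient of a convex function. Its first two derivatives are bounded by $C(1+|\xi|)^{-p}$ and $C(1+|\xi|)^{-1-p}$. Assumption 2.1 therefore holds with $\alpha=\min\{p,\frac12\}$, for any size of $a_2/a_1$.

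### 4.2 Level set priors

Let $F,G$ be Lipschitz. Let $(a_1,a_2)$ take one of two values according to the sign of
$$x(z)=\zeta_0+\sum_{l\ge0}2^{-tl}\sum_k\zeta_{lk}\chi_{lk}(z),\qquad0<t<1.$$
The $\chi_{lk}$ are the nodal hat functions of level $l$, and the coefficients are independent standard normal variables.

The variance of $x(z)$ is at least one, and $\mathbb E|x(z+h)-x(z)|^2\le C|h|^{2t}$. For every $y>0$, the signs at $z$ and $z+h$ therefore differ with probability at most $y+C|h|^{2t}/y^2$. Assumption 2.2 follows with $s=2t/3$.

The same bound holds uniformly for the series truncated at level $l_0$. Truncation changes the sign at a given point with probability at most $C2^{-sl_0}$. By (13) below, it changes $\mathcal G$ by at most $C2^{-\tau l_0}$ in root mean square. We may thus take $l_0=C\log\varepsilon^{-1}$, and generate and store each coefficient when it is first needed. An evaluation then has polylogarithmic cost, so Theorems 3.2 and 3.3 hold for the untruncated prior.

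### 4.3 Scope

The results are asymptotic. The constants are large and depend on $D$ and $\kappa$, and no numerical experiments are reported. Point observations, unbounded contrast and degenerate laws such as the $p$-Laplacian are not covered. We do not claim that (H) and (L) are necessary.

## Appendix A Proofs

### A.1 Proof relating to Proposition 3.1

**(i)** By (M) and (2), the map $T(c)=\Psi_S^*(\Phi(\xi+\Psi_Sc)+f)$ is $C$-Lipschitz and $C^{-1}$-strongly monotone. The map $c\mapsto c-\lambda T(c)$ has squared Lipschitz constant at most $1-2\lambda/C+\lambda^2C^2$, so it is a contraction for small $\lambda$. This gives existence, uniqueness, the residual bound and the convergence of (4).

Applying the residual bound to $g=U_S(\xi',f')+\xi-\xi'$ gives the Lipschitz property. We fix $\lambda$ and $\rho$ so that they also serve for the map in (5) and for $\mathbf A^\sharp$ in Appendix A.5.

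**(ii)** Wavelets in $S_j$ have supports of diameter at most $3\cdot2^{-j}$. By induction, the two iterations (4) agree after $t\le R$ steps on the $3(R-t)2^{-j}$-neighbourhood of $Q$. Take $t=R$, and note that $C\rho^R\le\eta^2$ for large $H$.

**(iii)** The operator $\Theta=\Psi_S\Psi_S^*$ is self-adjoint and bounded on $L^2$. Its kernel is $\sum_l\Theta_l(z,z')$, where $\Theta_l$ collects the wavelets of level $l$ and
$$|\Theta_l(z,z')|\le C2^{lD}\,\mathbf 1\{|z-z'|\le6\cdot2^{-l}\}. \tag{7}$$

Let $z',z''$ lie in a dyadic cube $Q$ of level $i$. For $l\le i$, the wavelet gradients are polynomials on $Q$, so
$$\int|\Theta_l(z,z')-\Theta_l(z,z'')|\,dz\le C2^{l-i}.$$
For $l>i$, both terms vanish outside the concentric cube $7Q$. Hence $\|\Theta y\|_{L^1(\Omega\setminus7Q)}\le C\|y\|_{L^1}$ whenever $y$ is supported in $Q$ and has mean zero. The dyadic Calderón–Zygmund decomposition, Marcinkiewicz interpolation and duality [6] now give $\|\Theta\|_{L^4\to L^4}\le C$.

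For linear $\Phi$, iteration (4) gives $g_{t+1}-g_t=-\lambda T_t(\Phi\xi+f)$, where
$$T_t=(I-\lambda\Theta\Phi)^t\Theta=\Psi_S(I-\lambda\Psi_S^*\Phi\Psi_S)^t\Psi_S^*.$$
The norm of $T_t$ is at most $C\rho^t$ on $L^2$ and at most $C^{t+1}$ on $L^4$. By the Riesz–Thorin theorem, its norms on $L^{2+2\theta}$ are summable in $t$ for a small constant $\theta\le\alpha$.

**(iv)** Put $G=U_j(\xi,f)$. Let $d$ be the solution $U_j(e,0)$ for the linear flux $\partial\Phi(z,G(z))$. Then $d$ is linear in $e$. The field $G+d$ lies in $\xi+e+\operatorname{ran}\Psi_{S_j}$, and its residual is $\Psi_{S_j}^*y$, where
$$y=\Phi(G+d)-\Phi(G)-\partial\Phi(G)d.$$
Pointwise,
$$|y|\le C|d|\min\{1,(|d|/r)^\alpha\}\le Cr^{-\theta}|d|^{1+\theta}.$$
By (i) and (iii),
$$\|\Phi(U_j(\xi+e,f))-\Phi(G)-\partial\Phi(G)d\|\le C\|y\|\le Cr^{-\theta}\|e\|_{L^{2+2\theta}}^{1+\theta}\le Cr^{-\theta}\|e\|\,\|e\|_{L^\infty}^\theta.$$
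Finally, $\|e\|_{L^\infty}\le C\|e\|/v_j$ for $e\in W_j$. ∎

### A.2 Proof relating to Proposition 3.2

We use the notation of Section 3.3. For $g\in X$, put $a'=\|g\|+\|f\|$, and let $a_\mu$ be the size of the restriction of $(g,f)$ to $Q_\mu^+$. Each point lies in at most $K$ child windows, and $\sum_\mu v_j^2\le Kv_i^2$. Hence
$$\Big(\sum_\mu a_\mu^2\Big)^{1/2}\le Ka',\qquad\Big(\sum_\mu\mathfrak m_j(a_\mu)^2\Big)^{1/2}\le K\mathfrak m_i(a'). \tag{8}$$

**Lemma A.1.** *Let $0\le b\le2^{-M}$ and $E\eta\le\delta\le2^{-M}$. Put $\epsilon=\delta a+b\,\mathfrak m_i(a)$. Step 1 costs at most $\Lambda E\delta^{-2}$ and gives*
$$[\tilde g-g^*]_4\le K\epsilon,\qquad[\tilde g]_4\le Ca.$$

*Proof.* Suppose an estimator has root mean square error $y$. The median of five independent copies has error above $t$ with probability at most $10(y/t)^6$, so its $L^4$ error is at most $Cy$.

Minkowski's inequality, (8) and Proposition 3.1(ii) then give, for fixed $g$,
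$$[\widehat{\mathcal B}(g)-\mathcal B(g)]_4\le K\big(\delta a'+b\,\mathfrak m_i(a')\big)\le K\epsilon+K(\delta+b)\|g-g^*\|. \tag{9}$$
The second inequality uses $a'\le Ca+\|g-g^*\|$.

Write the iterates of Step 1 as $g^*+\Psi_Sc_t$. By (5), and by (9) applied conditionally,
$$[c_{t+1}]_4\le(\rho+K2^{-M})[c_t]_4+K\epsilon.$$
For large $H$ the factor is at most $(1+\rho)/2$. Since $|c_0|\le Ca$, the contribution of $c_0$ after $R$ steps is below $\eta a\le\epsilon$. This proves the first bound. The second follows because $K\epsilon\le a$. The cost is that of $5R\dim X$ calls to the old solver, together with linear algebra in $X$. ∎

**The weight.** Let $B$ be the derivative of $\mathcal B$ at $\tilde g$. It is bounded, and $\Psi_S^*B\Psi_S$ is coercive by (5). If $\|\widehat B-B\|$ is below a small constant, the system in Step 3 therefore has a unique solution of bounded norm. We choose the threshold in Step 3 above that bound. Whether or not the fallback is used,
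$$\|w\|\le C,\qquad|\Psi_S^*B^*w|\le C\|\widehat B-B\|.$$

Put $\Delta=\langle w,\mathcal B(\tilde g)-\mathcal B(g^*)\rangle$. Since $\tilde g-g^*\in\operatorname{ran}\Psi_S$, the Lipschitz bound and Proposition 3.1(iv) give
$$|\Delta|\le C\|\tilde g-g^*\|\min\Big\{1,\ \|\widehat B-B\|+\big(\|\tilde g-g^*\|/(rv_j)\big)^\theta\Big\}. \tag{10}$$

If $\delta a\ge b\,\mathfrak m_i(a)$, then $[\Delta]_2\le K\delta a\le2^{-\ell}a$.

Otherwise $\delta\le b$ and $\epsilon\le2b\,\mathfrak m_i(a)$. We bound the error in each column of $\widehat B$ as follows.

- If $r<\infty$, then $\epsilon\le2brv_i$. By (9), each evaluation in Step 2 has $L^4$ error at most $Kbrv_i$, which contributes $K\sqrt b$ after division by $h$. The finite difference itself contributes at most $C(h/(rv_j))^\theta\le\Lambda b^{\theta/2}$, because $v_i/v_j\le\Lambda$.
- If $r=\infty$, the first inequality of (9), with $f=0$ and $g=e_\mu$, bounds the error by $Kb$.

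There are at most $\Lambda$ columns, so $[\widehat B-B]_4\le\Lambda b^{\theta/2}$. The last term in (10) has $L^4$ norm at most $\Lambda b^\theta$. Hölder's inequality and (6) now give, in both cases,
$$[\langle w,\mathcal B(\tilde g)\rangle-F_\nu(\xi,f)]_2\le C2^{-\ell}a+b'\mathfrak m_i(a),\qquad b':=\Lambda b^{1+\theta/2}. \tag{11}$$
The value of $b'$ is the same on all levels.

**The descent.** Consider all $\ell\ge0$ with $2^{-\ell-M}\ge E\eta$. These satisfy $\ell\le H^2$. We show by downward induction on $i\in\mathcal J$ that
$$[\widehat F_{\nu,\ell}-F_\nu]_2\le s_i\big(2^{-\ell}a+b'\mathfrak m_i(a)\big),\qquad\mathrm{COST}\le T_i4^\ell. \tag{12}$$
At level $J$ the estimator is plain Monte Carlo, and $|e_\nu|\le C/v_J$. We may take $s_J=T_J=C$.

For the inductive step, condition on $(\tilde g,w)$ and put $a'=\|\tilde g\|+\|f\|$. Let $Y=\|w\|^2F_\mu/w_\mu$, where $F_\mu$ is evaluated at the restricted input. Its mean is $\langle w,\mathcal B(\tilde g)\rangle$, up to a localization error $\eta a'$. By the choice of sampling probabilities, (8) and the inductive hypothesis,
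$$[Y]_2\le\|w\|\Big(\sum_\mu F_\mu^2\Big)^{1/2}\le Ka',\qquad[X_k-Y]_2\le Ks_j\big(2^{-k}a'+b'\mathfrak m_i(a')\big).$$
By (3), the conditional error of Step 4 is at most $Ks_j(2^{-\ell}a'+b'\mathfrak m_i(a'))$.

Lemma A.1 gives $[a']_2\le Ca$, and hence $[\mathfrak m_i(a')]_2\le C\mathfrak m_i(a)$. Together with (11), this proves (12) with
$$s_i=Ks_j,\qquad T_i=KT_j+\Lambda E.$$
There are $O(\sqrt H)$ levels, so $s_i\le\Lambda$ and $T_i\le\Lambda E$ throughout. Choosing the least $\ell$ for which $s_i2^{-\ell}$ is below the requested accuracy gives a $(\Lambda E,\Lambda b^{1+\theta/2})$-solver.

**Iteration.** Let $\Lambda_1\ge2^M$ be an admissible value of $\Lambda$ in this conclusion, and put $b_0=\Lambda_1^{-4/\theta}$. For $b\le b_0$, one round replaces $(E,b)$ by $(\Lambda_1E,b^{1+\theta/4})$. After $O(\log H)$ rounds, the floor is at most $\eta$ and the overhead is at most $\Gamma E$. A floor of that size is absorbed by halving the requested accuracy. ∎

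### A.3 Proof relating to Proposition 3.3

The first lemma gives modest accuracy using only monotonicity and the Lipschitz bound.

**Lemma A.2.** *Let $\Phi$ be normalized, let $f$ be a field, and let $\nu$ be a node with cube $Q$. Suppose that, for $z\in Q^+$ and any $\xi$, the value $\Phi(z,\xi)+f(z)$ can be estimated at cost $T\ge1$ with root mean square error at most $q(z)$. For $1\le k\le H$, the value $F_\nu(0,f)$ can then be estimated at cost $K^kT$, with root mean square error at most*
$$C\rho^k\|f\|_{L^2(Q^+)}+K^k\|q\|_{L^2(Q^+)}+\eta\|f\|.$$

*Proof.* Let $j$ be the level of $\nu$. If $j=J$, plain Monte Carlo suffices, so assume $j<J$. The algorithm below never leaves $Q^+$. At the price of a localization error, we may therefore assume that $f$ and $q$ vanish outside $Q^+$.

Let $g_t$ be the iterates (4) for $S_j$, starting from zero, and put $y_t=\Phi(g_t)+f$. Then $\|y_t\|\le C\|f\|$, and
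$$|\langle e_\nu,y_k\rangle-F_\nu(0,f)|\le C\rho^k\|f\|.$$

Draw $l$ uniformly from $\{j+1,\dots,J\}$, and draw $\zeta$ uniformly from $[-6\cdot2^{-l},6\cdot2^{-l}]^D$. Put
$$W=(J-j)(12\cdot2^{-l})^D\,\Theta_l(z,z+\zeta),$$
with $W=0$ if $z+\zeta\notin\Omega$. By (7), $|W|\le CH$, and
$$g_{t+1}(z)=g_t(z)-\lambda\,\mathbb E[Wy_t(z+\zeta)].$$

We claim that, for $t\le k$ and $\ell\le H^2$, both $g_t(z)$ and $y_t(z)$ have estimators of cost $K_1^{t+1}4^\ell T$ whose errors in $L^2(\mathbb P\otimes dz)$ are at most
$$K_1^{t+1}(2^{-\ell}\|f\|+\|q\|).$$
Here $K_1$ is a fixed power of $H$.

The field $g_0=0$ is known. An estimator of $g_t(z)$ gives one of $y_t(z)$ by one evaluation, and the Lipschitz bound controls its error. To estimate $g_{t+1}(z)$, apply $\mathrm{ML}_\ell$ to $Wy_t(z+\zeta)$. Take the $L^2(dz)$ norm in (3). Since the law of $\zeta$ does not depend on $z$, translation does not increase the integrated errors. Each step thus multiplies error and cost by at most a fixed power of $H$, which proves the claim.

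Finally, apply $\mathrm{ML}_\ell$ to $|Q|\,e_\nu(z)\cdot y_k(z)$ with $z$ uniform on $Q$. Choose $\ell=O(k\log H)\le H^2$ so that $K_1^{k+2}2^{-\ell}\le\rho^k$. Every evaluation point is reached from $Q$ by at most $k\le R$ jumps of length at most $3\cdot2^{-j}$, so it lies in $Q^+$. ∎

The second lemma recovers point values of the solution from a solver.

**Lemma A.3.** *Suppose $\Phi$ has an $(E,0)$-solver, and let $E\eta\le\delta\le2^{-M}$. Consider an input of size $a$ at a node of level $i$ with cube $Q$. At any $z\in Q^+$, the value $U_i(\xi,f)(z)$ can be estimated at cost $\Lambda E\delta^{-2}$. The root mean square error $q(z)$ satisfies $\|q\|_{L^2(Q^+)}\le\Lambda\delta a$.*

*Proof.* First let $z\in Q$. At level $J$, return $\xi(z)$. At a coarser level, compute $\tilde g$ as in Step 1. Then recurse at the cube of level $j$ containing $z$, with $(\tilde g,f)$ restricted to its window.

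Suppose that the error on each cube of level $j$ is at most $s_j\delta$ times the size of its input. By (8) and Lemma A.1, the output differs from $U_j(\tilde g,f)$ in $L^2(\mathbb P\otimes dz|_Q)$ by at most $K(s_j+1)\delta a$, including localization errors. Moreover,
$$[U_j(\tilde g,f)-U_j(g^*,f)]_2\le K\delta a,$$
and $U_j(g^*,f)$ equals $U_i(\xi,f)$ on $Q$ up to a localization error. Thus $s_i\le K(s_j+1)$, and so $s_i\le\Lambda$. Step 1 is run once per level, which gives the cost bound.

For each of the at most $K$ other cubes of level $i$ in $Q^+$, restrict the input to the window of that cube and argue in the same way. ∎

**Proof of (i).** For linear $\Phi$ we have $F_\nu(\xi,f)=F_\nu(0,\Phi\xi+f)$. Apply Lemma A.2 with $q=0$, and with $k=O(\sqrt H\log H)$ chosen so that the error is at most $b_0a$. Since $K^k\le\Gamma$, this is a $(\Gamma,b_0)$-solver for $r=\infty$. Proposition 3.2 completes the proof.

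**Proof of (ii).** Fix an input at a node $\nu$ of level $j$. Let $g^0$ and $F_\nu^0$ be the solution and the node value for $\Phi^0$. Define
$$\bar\Phi(z,y)=\Phi(z,g^0(z)+y)-\Phi(z,g^0(z)),\qquad\bar f=\Phi(g^0)-\Phi^0(g^0).$$
The flux $\bar\Phi$ is normalized. The difference $U_j(\xi,f)-g^0$ solves its equation with argument zero and data $\bar f$. Therefore
$$F_\nu(\xi,f)=F_\nu^0+\bar F_\nu(0,\bar f).$$

Both $\Phi$ and $\Phi^0$ are Lipschitz and vanish at zero, so $|\bar f|\le C\min\{|g^0|,r\}$. It follows that
$$\|\bar f\|\le Ca,\qquad\|\bar f\|_{L^2(Q_\nu^+)}\le K\mathfrak m_j(a).$$

Apply Lemma A.3 to $\Phi^0$ at an accuracy $\delta'$, and substitute the resulting estimate for $g^0(z)$. This evaluates $\bar\Phi(z,y)+\bar f(z)$ at cost $\Lambda E\delta'^{-2}$. The error bound $q$ is uniform in $y$, and $\|q\|_{L^2(Q_\nu^+)}\le\Lambda\delta'a$.

Estimate $F_\nu^0$ by its solver at accuracy $\delta'$, and estimate $\bar F_\nu(0,\bar f)$ by Lemma A.2. The total error is at most
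$$K\rho^k\mathfrak m_j(a)+K^k\Lambda\delta'a.$$
Choose $k=O(\sqrt H\log H)$ with $K\rho^k\le b_0$. Then take $\delta'=\delta/\Gamma$, with $\Gamma$ large enough that $\delta'\le2^{-M}$ and the second term is at most $\delta a$. This gives a $(\Gamma E,b_0)$-solver for $\Phi$, and Proposition 3.2 applies. ∎

### A.4 Proof relating to Theorem 3.1

Put $\mathbf B(z,\xi)=\mathbf A(z,\xi)-\mathbf A(z,0)-\mathbf A_\infty(z)\xi$. By (L), $|\mathbf B|\le C(1+|\xi|)^{1-\alpha}$. Let $\chi$ be an explicit $C^2$ cutoff on $\mathbb M$, equal to one for $|\xi|\le1$ and zero for $|\xi|\ge2$. For $r\ge2$, define
$$\mathbf A^r=\mathbf A-\chi(\xi/r)\,\mathbf B.$$
Then
$$|\mathbf A^r-\mathbf A|\le Cr^{1-\alpha},\qquad|\partial\mathbf A^r-\mathbf A_\infty|\le Cr^{-\alpha}.$$
The linear flux $\mathbf A_\infty$ inherits (M). Hence $\mathbf A^r$ satisfies (M) with $2\kappa$ for all $r\ge r_*$, where $r_*\ge2$ is a constant.

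The flux $\mathbf A^r$ is smooth at scale $r$. For $|\xi-\xi'|\ge r/2$ this follows from the bound on its derivative. For closer points there are two possibilities. If both lie in the ball of radius $r$, the derivative is constant. Otherwise both have norm at least $r/2$, and (H) controls $\partial\mathbf B$. The other terms in the derivative, $\chi(\xi/r)$ and $r^{-1}\mathbf B\otimes(\nabla\chi)(\xi/r)$, are $C/r$-Lipschitz.

Now centre these fluxes at the initial guess:
$$\Phi^r(z,\xi)=\mathbf A^r(z,\nabla u_0+\xi)-\mathbf A^r(z,\nabla u_0).$$
Define $\Phi$ from $\mathbf A$ in the same way. These fluxes are normalized. Each $\Phi^r$ is smooth at scale $r$, and $\Phi$ is smooth at scale one.

Put $r_0=2^{H^3}$ and $r_{k+1}=\max\{r_k^{1-\alpha},r_*\}$. We have $|\Phi^{r_0}(z,\xi)-\mathbf A_\infty\xi|\le Cr_0^{-\alpha}|\xi|$. By Proposition 3.1(i), the node values of these two fluxes differ by at most $\eta a$. Proposition 3.3(i) therefore provides a $(\Gamma,0)$-solver for $\Phi^{r_0}$.

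Next,
$$|\Phi^{r_{k+1}}-\Phi^{r_k}|\le Cr_{k+1},\qquad|\Phi-\Phi^{r_*}|\le C.$$
The sequence $r_k$ reaches $r_*$ in $O(\log H)$ steps. Applying Proposition 3.3(ii) along it gives an $(E,0)$-solver for $\Phi$ with
$$E\le\Gamma^{C\log H}\le e^{C\sqrt H\log^3H}.$$
For large $H$ we have $E\eta\le2^{-H}\le\delta$, so accuracy $\delta$ is permitted.

Take the node of level zero whose basis field is the constant unit vector in the last coordinate. Use the input $\xi=0$, $f=\mathbf A(\nabla u_0)-\sigma_0$. Since $\sigma_0$ is orthogonal to $\nabla V_J$, we have $U_0(0,f)=\nabla(u_J-u_0)$. The node value is $\mathcal G_J$ minus the known integral of the last coordinate of $\sigma_0$. The input has size $\|f\|$, which proves the theorem. ∎

### A.5 Proof relating to Theorem 3.2

**Regularity.** The Galerkin solution solves a linear equation with coefficient $\int_0^1\partial\mathbf A(z,t\nabla u_J)\,dt$ and bounded data $\mathbf A(z,0)$. Proposition 3.1(iii) and the limit $J\to\infty$ give $\|\nabla u\|_{L^{2+2\theta}}\le C$.

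Let $\mathbf A'$ also satisfy Assumption 2.1, with solution $u'$. Suppose $|\mathbf A-\mathbf A'|\le\omega(z)(1+|\xi|)$, where $\omega\le C$. Testing both equations with $u-u'$, and then using Hölder's inequality, gives
$$\|\nabla u-\nabla u'\|+\|\mathbf A(\nabla u)-\mathbf A'(\nabla u')\|\le C\|\omega(1+|\nabla u|)\|\le C\|\omega\|_{L^1}^{\theta/(2+2\theta)}. \tag{13}$$

The odd extension of $u$ solves the extended equation on the torus. Indeed, only the part of a test function that is odd in every coordinate contributes, and this part vanishes on $\partial\Omega$. The extension of $\mathbf A$ still satisfies Assumption 2.2 up to a constant, since the boundary strips have volume $O(|h|)$.

Put $\sigma=\mathbf A(\nabla u)$. The proof of (13) applies on the torus with $\mathbf A'=\mathbf A(\cdot+h,\cdot)$. By Jensen's inequality,
$$[\nabla u(\cdot+h)-\nabla u]_2+[\sigma(\cdot+h)-\sigma]_2\le C|h|^\tau, \tag{14}$$
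where $\tau=s\theta/(2+2\theta)$. In the Hölder case, the first inequality of (13) gives (14) with $\tau=s$.

**Approximation.** Mollify at scale $2^{-j}$ with a kernel that is even in each coordinate. By (14), this changes $\nabla u$ and $\sigma$ by at most $C2^{-\tau j}$ in root mean square. The gradients of the two mollified fields are at most $C2^{(1-\tau)j}$ in the same norm. The mollified $u$ vanishes on $\partial\Omega$, and the $\mathbb M$-component of the mollified $\sigma$ is divergence-free.

Let $\mathcal R_j$ be the space of divergence-free lowest-order Raviart–Thomas fields on the periodic grid of level $j$. We use the $H^2$ approximation property of $V_j$. We also use that Raviart–Thomas interpolation has first-order $L^2$ error on $H^1$ and preserves zero divergence [5]. These show that $\nabla u$ is within $C2^{-\tau j}$ of $\nabla V_j$, and that the $\mathbb M$-component of $\sigma$ is within $C2^{-\tau j}$ of $\mathcal R_j$, both in root mean square. The residual bound in Proposition 3.1(i) then gives
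$$[\mathcal G_J-\mathcal G]_2\le C2^{-\tau J}.$$

**The initial guess.** In each cube $Q$ of level $j$, choose a uniform point $z_Q$. Write $\bar g_Q$ for the mean of $g$ on $Q$, and define
$$\mathbf A^\sharp(g)=\mathbf A(z_Q,\bar g_Q)+g-\bar g_Q\qquad\text{on }Q.$$
Constants are orthogonal to $g-\bar g_Q$, so $\mathbf A^\sharp$ is strongly monotone and Lipschitz on gradients. For $g=\nabla u$ and $z\in Q$,
$$|\mathbf A^\sharp(g)(z)-\sigma(z)|\le C|\bar g_Q-g(z_Q)|+|\sigma(z_Q)-\sigma(z)|+|g(z)-\bar g_Q|.$$
By (14), $[\mathbf A^\sharp(\nabla u)-\sigma]_2\le C2^{-\tau j}$.

Run $C(j+1)$ steps of (4) for $\mathbf A^\sharp$ on the wavelets of levels at most $j$, starting from zero. Call the result $\nabla u_0$. This costs $C(j+1)^22^{jD}$, since each cube meets $O(j)$ wavelets. The residual bound, applied to a best approximation of $u$, gives
$$[\nabla u_0-\nabla u]_2+[\mathbf A^\sharp(\nabla u_0)-\sigma]_2\le C2^{-\tau j}.$$

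To obtain $\sigma_0$, extend the $\mathbb M$-component of $\mathbf A^\sharp(\nabla u_0)$ by reflection, project it orthogonally onto $\mathcal R_j$, and restrict to $\Omega$. Keep the last coordinate unchanged. The space $\mathcal R_j$ is defined by local translation-invariant constraints. The fast Fourier transform therefore splits the projection into $O(2^{jD})$ problems of bounded size.

The field $\sigma_0$ is orthogonal to all gradients of functions in $H_0^1$. Both $\nabla u_0$ and $\sigma_0$ are stored piecewise polynomials, and
$$[\mathbf A(\nabla u_0)-\sigma_0]_2\le C2^{-\tau j}.$$

**Upper bound.** Take
$$J=\lceil\tau^{-1}\log_2\varepsilon^{-1}\rceil,\qquad j=\Big\lfloor\frac{2\log_2\varepsilon^{-1}}{D+2\tau}\Big\rfloor,\qquad\delta=\varepsilon2^{\tau j}.$$
Then $j\le J$ and $\varepsilon\le\delta\le1$. Apply Theorem 3.1 conditionally on $x$ and the initial guess. The error is at most $C\varepsilon$. Both $2^{jD}$ and $\delta^{-2}$ are $O(\varepsilon^{-2D/(D+2\tau)})$, and $H=O(\log\varepsilon^{-1})$. This proves the cost bound, which holds on every run.

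**Lower bounds.** It suffices to use one component of $u$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi(z)=z_1$ on $[\frac14,\frac34]^D$. Let $y$ range over the functions in the unit ball of $C^{0,s}$ that are supported in this subcube. For a small constant $c>0$, put
$$A(z,\xi)=\xi+c\,y(z)(1,0,\dots,0),\qquad O(z,\xi)=c\,\nabla\chi(z)\cdot\xi.$$
These data belong to the Hölder case. Testing (1) with $\chi$ gives $\mathcal G=-c^2\int y$, and one evaluation of the data reveals only one value of $y$.

Bakhvalov's bounds [23] state that integration of this class from $N$ adaptively chosen values has worst-case error at least $C^{-1}N^{-s/D-1/2}$ for randomized methods, and at least $C^{-1}N^{-s/D}$ for deterministic methods. Both lower bounds follow. ∎

### A.6 Proof relating to Theorem 3.3

Fix $\gamma$ with $2D/(D+2\tau)<\gamma<2$. Theorem 3.2 gives estimators $\widehat{\mathcal G}_\ell(x)$ with error at most $C2^{-\ell}$ and cost at most $C2^{\gamma\ell}$. Put
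$$Y_\ell=\phi(x,\widehat{\mathcal G}_\ell)\,\mathsf L(\widehat{\mathcal G}_\ell),\qquad Y_{-1}=0.$$
Since $\phi$ and $\mathsf L$ are bounded and Lipschitz, $[Y_\ell-\varphi L]_2\le C2^{-\ell}$.

As in [19, 26], draw $\ell$ with probability $p_\ell\propto2^{-\ell(2+\gamma)/2}$, independently of $x\sim\pi_0$. Return
$$\widehat I(\varphi)=(Y_\ell-Y_{\ell-1})/p_\ell,$$
using the same $x$ in both terms. The telescoping series converges absolutely in $L^1$, so $\mathbb E\widehat I(\varphi)=Z\pi(\varphi)$. The second moment and the expected cost are both bounded by
$$C\sum_{\ell\ge0}2^{-\ell(2-\gamma)/2}<\infty.$$
Taking $\phi=1$ gives an estimator $\widehat I(1)$ of $Z$ with the same properties.

It remains to divide by $Z$ without bias, for which we use a randomized geometric series, as in [22]. The vector $\mathcal G$ is uniformly bounded, so $C^{-1}\le Z\le1$. Let $\bar Z_1,\bar Z_2,\dots$ be independent averages of a fixed, sufficiently large number of copies of $\widehat I(1)$. Then $[1-\bar Z_i]_2\le\varrho$ for a constant $\varrho\in(0,1)$.

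Draw $k\ge0$ with probability $(1-\varrho)\varrho^k$. With all factors independent, put
$$\Xi=\widehat I(\varphi)\,\frac{\prod_{i=1}^k(1-\bar Z_i)}{(1-\varrho)\varrho^k}.$$
The fraction has second moment at most $(1-\varrho)^{-2}$ and mean $\sum_{k\ge0}(1-Z)^k=1/Z$. Hence $\mathbb E\,\Xi=\pi(\varphi)$ and $\mathbb E\,\Xi^2\le C$. The expected cost is finite because $\mathbb Ek<\infty$. ∎
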